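# Regenerator location problem: A square-root limit on branch-and-cut for the set covering formulation of dense random instances

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optical network design; Regenerator placement; Integer programming; Branch and cut; Lower bounds

## Abstract

Li and Aneja (2017) strengthened the set covering formulation of the regenerator location problem (RLP) by lifted inequalities and solved it by branch-and-cut (B&C). Many random instances with a few hundred nodes nevertheless remained unsolved. We prove an unconditional limit on this approach. For every $\varepsilon>0$ there is an $a>0$ with the following property. Let the reachability graph have $n$ nodes and independent edges of probability $q$, where $n^{-a}\le q\le 0.9$, and let $\gamma$ be the optimal number of regenerators. With probability tending to one, every B&C proof of optimality for this formulation that uses split disjunctions and split cuts has at least $n^{(1/2-\varepsilon)\gamma}$ steps. Enumeration needs at most $n^{\gamma}$. Coefficients are unrestricted, and the bound still holds if all valid inequalities of pitch at most $a\ln n$ and logarithmically many levels of the Lasserre hierarchy are supplied free of charge. At constant density, the shortest proof thus has size $n^{\Theta(\log n)}$. The main tool is a direct lower bound for general branching trees that avoids the quasi-polynomial loss of the known interpolation theorem.

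## 1. Introduction

A signal in an optical network must be regenerated before it has travelled farther than the optical reach. Regenerator sites are costly, so a designer wants as few as possible. Join two network nodes whenever their distance is within the reach, and call the result the *reachability graph*.

**Definition 1.** The regenerator location problem (RLP) asks for a smallest set of nodes such that any two non-adjacent nodes of the reachability graph are joined by a path whose internal nodes all belong to the set.

The RLP is equivalent to the minimum connected dominating set problem (Sen, Murthy, & Bandyopadhyay, 2008), and hence to the maximum leaf spanning tree problem. Exact methods have used arborescence models (Chen, Ljubić, & Raghavan, 2010; Lucena, Maculan, & Simonetti, 2010), models with node and edge variables (Simonetti, Salles da Cunha, & Lucena, 2011; Gendron, Lucena, Cunha, & Simonetti, 2014), and a set covering model with node variables only (Fujie, 2004; Rahman, 2012).

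Li and Aneja (2017) studied the facets of the set covering model, lifted its weak inequalities, and obtained a branch-and-cut (B&C) algorithm that solved more benchmark instances than its predecessors. The random instances remained difficult. Their Table 6 shows that none of the 30 instances with 500 nodes and edge density of about one half or less was solved within an hour. At density one half, the average lower bound stopped at 2.9, against an incumbent of 5. This raises the question whether further facets, general-purpose cuts or better branching could change the picture.

Lower bounds for branching on single variables are classical (Jeroslow, 1974; Chvátal, 1980). Branching on arbitrary integer disjunctions, also called stabbing planes (Beame et al., 2018), is much harder to analyse. Dadush and Tiwari (2020) and Dey, Dubey, and Molinaro (2023) gave exponential bounds for polytopes with exponentially many constraints. Fleming et al. (2021) treated disjunctions with small coefficients. Gläser and Pfetsch (2024) obtained the first superpolynomial bounds for compact integer programs with no restriction on the disjunctions, including programs that encode random formulas of logarithmic width.

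For cutting planes alone, such formulas were treated by Hrubeš and Pudlák (2017), Fleming, Pankratov, Pitassi, and Robere (2017), and Sokolov (2024). On random graphs, recent bounds concern cliques, either in a binary encoding (de Rezende et al., 2026a) or for tree-like cutting planes (de Rezende et al., 2026b). For domination, Pătraşcu and Williams (2010) gave a conditional worst-case bound. We know of no earlier superpolynomial bound for general branching on a domination problem in random graphs.

The theorem of Gläser and Pfetsch does not reach the benchmark densities. It divides the variables between two sides and converts a tree of size $s$ into a monotone real circuit of size $(ns)^{O(\log n)}$. With $k$ regenerators, a circuit of size $n^{k/2+O(1)}$ always exists, obtained by listing the placements on one side. The conversion can therefore give no bound above $2^{O(k)}$, which is polynomial in $n$ at constant density.

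In this paper, we consider the random graph $G(n,q)$, in which each edge is present independently with probability $q$. Our results are as follows.

1. We give a general lower bound for branching trees on covering systems that satisfy a spread condition (Theorem 1). It does not depend on the coefficients of the disjunctions.
2. Let $0<\varepsilon<1/2$, $\delta=\varepsilon/400$ and $n^{-\delta}\le q\le0.9$. With probability tending to one, proving from the set covering formulation that $k$ regenerators are too few takes at least $n^{(1/2-\varepsilon)k}$ steps with split disjunctions and split cuts. This holds for every $k$ below the optimum and at least $(\delta q)^{-1}\ln(q^{-1}\ln n)$ (Theorem 2). Enumeration takes at most $n^k$ steps.
3. The same bound holds when the formulation is strengthened by the lifted inequalities of Li and Aneja, by all valid inequalities of pitch up to $\delta qk$, and by about $\delta qk/3$ levels of the Lasserre hierarchy.

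Two ideas are borrowed. From Gläser and Pfetsch (2024) we take the division of each right-hand side between two groups of variables, with the division found by searching the smaller subtree. From Haken and Cook (1999), in the form given by Sokolov (2024), we take bottleneck counting; Lemma 7 is a version of their argument. The new step, in Lemmas 6 and 9, makes all nested searches draw on one common budget of constraints. The resulting count resembles Monier's (1980) analysis of multidimensional divide-and-conquer.

Section 2 gives the formulation and the model of B&C. Section 3 contains the polyhedral results. Section 4 proves the general bound, Section 5 applies it to random instances, and Section 6 concludes.

## 2. Formulation of the RLP and branch-and-cut proofs

Let $M=(V,E)$ be the reachability graph, with $V=\{1,\dots,n\}$. We assume that $M$ is connected and not complete, so the feasible placements are exactly its connected dominating sets. Write $\gamma$ for the optimal value, $\Gamma(v)$ for the set of neighbours of $v$, and $x(S)=\sum_{i\in S}x_i$.

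A set $D\subseteq V$ is a *disconnecting set of nodes* (DSN) if $M-D$ has at least two components.

**Lemma 1** (Rahman, 2012; see Li & Aneja, 2017, Lemma 1). *A vector $x\in\{0,1\}^V$ is a feasible placement if and only if $x(D)\ge1$ for every DSN $D$.*

The set covering formulation is therefore

$$\min\{x(V):\ x(D)\ge 1\text{ for every DSN }D,\ x\in\{0,1\}^V\}.\tag{1}$$

A *split* is a disjunction $\pi x\le\pi_0\ \vee\ \pi x\ge\pi_0+1$, where $\pi$ and $\pi_0$ are integral.

**Definition 2.** Let $R\subseteq\mathbb R^V$ be convex. A *B&C proof of $x(V)>k$ over $R$* is a finite rooted tree with a convex set at each node. The root carries $R\cap\{x(V)\le k\}$, and every leaf carries the empty set. An internal node with set $S$ is of one of two kinds.

- A *branching node* has two children, which carry the intersections of $S$ with the two sides of a split.
- A *cutting node* has one child, which carries the intersection of $S$ with a rational halfspace. This halfspace must contain the intersections of $S$ with both sides of some split.

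The *size* of the proof is its number of nodes. A *proof of optimality* is a proof with $k=\gamma-1$. A tree without cutting nodes is a *branching tree*.

Split cuts include Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts. Inequalities valid for $R$ cost nothing, however many there are and however hard they are to separate. A completed run of a B&C algorithm with these cuts gives a proof of optimality, because no node discarded by infeasibility, by bound or by finding a feasible solution contains a point with $x(V)\le\gamma-1$.

The following two observations are standard.

**Lemma 2.** *(a) A B&C proof of size $s$ can be converted into a branching tree of size at most $4s$. (b) If $4\le k<\gamma$ and $R$ is contained in the linear relaxation of (1), then $x(V)>k$ has a proof over $R$ of size at most $n^k$.*

**Proof.** (a) Scale a cut to the form $\alpha x\ge c$ with integral data, and branch on $\alpha x\le c-1\vee\alpha x\ge c$. In the first child, branch on the split that justified the cut. Both resulting sets are empty. This adds three nodes for each cut.

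(b) Branch on the variables in order until $k$ of them equal one or all are fixed. The only possible point at a leaf is a binary vector with at most $k$ ones, and Lemma 1 excludes it. There are at most $\sum_{i\le k}\binom ni\le(en/k)^k\le n^k/2$ leaves. □

## 3. Polyhedral structure

For a positive integer $t$, define

$$P_t=\{x\in[0,1]^V:\ x(D)\ge t\text{ for every DSN }D\}.$$

Then $P_1$ is the linear relaxation of (1), and $P_1\supseteq P_2\supseteq\cdots$. Our lower bound will hold for every convex set that contains a suitable $P_t$. We first show that strong relaxations of the RLP have this property.

Consider a valid inequality $\alpha x\ge c$ with $\alpha\ge0$ and $c>0$. Its *pitch* is the least $p$ such that its $p$ smallest positive coefficients sum to at least $c$ (Bienstock & Zuckerberg, 2004). If the data are integral, the pitch is at most $c$.

**Lemma 3.** *Every valid inequality for the RLP of pitch at most $t$ holds on $P_t$. If $t\ge3$, so do all the lifted inequalities of Li and Aneja (2017, Lemmas 5–7).*

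**Proof.** Let $S$ be the support of $\alpha$. The incidence vector of $V\setminus S$ violates the inequality, so it is infeasible. By Lemma 1, $S$ contains a DSN. Every $x\in P_t$ thus has $x(S)\ge t$. Since $0\le x\le1$, the value $\alpha x$ is at least the sum of the $t$ smallest positive coefficients, and hence at least $c$.

The first family of lifted inequalities is integral with right-hand side 2. The other two families arise only when some graph $M-j$ has a cut-vertex. In that case there is a DSN of size two, and $P_t$ is empty for $t\ge 3$. □

The level-$d$ relaxation of Lasserre (2001) consists of the vectors $x$ for which there is a linear functional $L$ on multilinear polynomials in binary variables $\xi_i$ with the following properties. It satisfies $L(1)=1$ and $L(\xi_i)=x_i$, and it is nonnegative on squares of polynomials of degree at most $d+1$. Moreover, $L(f^2(\xi(D)-1))\ge0$ for every DSN $D$ and every $f$ of degree at most $d$. The next lemma uses a standard product-measure argument.

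**Lemma 4.** *If $t\ge3d+2$, then $P_t$ is contained in the level-$d$ Lasserre relaxation of (1).*

**Proof.** Given $x\in P_t$, let $L$ be expectation under independent binary variables $\xi_i$ with means $x_i$. Only the last condition needs proof.

Write $f=f_i+(\xi_i-x_i)g_i$, where $f_i$ and $g_i$ do not involve $\xi_i$. Put $I_i=x_i(1-x_i)L(g_i^2)$, so that $L(f^2)=L(f_i^2)+I_i$. Expanding $f$ in the orthogonal products $\prod_{i\in S}(\xi_i-x_i)$, $|S|\le d$, gives $\sum_iI_i\le dL(f^2)$. By the inequality $(A+B)^2\ge A^2/2-B^2$,

$$L(\xi_if^2)=x_iL\big((f_i+(1-x_i)g_i)^2\big)\ge\tfrac12x_iL(f_i^2)-I_i\ge\tfrac12x_iL(f^2)-\tfrac32I_i .$$

Summing over $D$ yields $L(\xi(D)f^2)\ge\frac12(t-3d)L(f^2)\ge L(f^2)$. □

We next identify a part of $P_t$ on which connectivity is automatic.

**Definition 3.** A partition $V=K\cup V_1\cup V_2\cup U$ is a *$t$-core partition* if

1. the subgraph induced by $K$ stays nonempty and connected whenever fewer than $t$ of its nodes are removed, and
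2. every node of $V_1\cup V_2$ has at least $t$ neighbours in $K$.

**Lemma 5.** *Given a $t$-core partition, let $x\in[0,1]^V$ equal one on $K$ and satisfy*

$$x(\Gamma(v)\cap V_1)+x(\Gamma(v)\cap V_2)\ge t\qquad\forall v\in U.\tag{2}$$

*Then $x\in P_t$.*

**Proof.** Let $D$ be a DSN. If $|D\cap K|\ge t$, then $x(D)\ge t$. Otherwise $K\setminus D$ is nonempty and connected, and every node of $(V_1\cup V_2)\setminus D$ has a neighbour in it. So $(K\cup V_1\cup V_2)\setminus D$ lies in one component of $M-D$. Another component contains some $v\in U$. All neighbours of $v$ in $V_1\cup V_2$ then belong to $D$, and (2) gives $x(D)\ge t$. □

## 4. Lower bound for general branching trees

This section does not depend on the RLP. Let $Y\subseteq\mathbb Z^{n_1}$ and $Z\subseteq\mathbb Z^{n_2}$ be finite nonempty sets. Each carries a probability measure, and we denote both measures by $\mu$. Put $N=n_1+n_2+1$. Consider a finite set $U$ of *rows*

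$$\alpha_vy+\beta_vz\ge c_v\qquad(v\in U),\tag{3}$$

where $c_v>0$, $\alpha_vy\ge0$ on $Y$, and $\beta_vz\ge0$ on $Z$. Let $Q$ be the set of points of $\operatorname{conv}Y\times\operatorname{conv}Z$ that satisfy (3). A branching tree *refutes* $Q$ if all its leaves are empty when its root carries $Q$.

The rows that one side fails to satisfy on its own are

$$A(y)=\{v:\alpha_vy<c_v\},\qquad A(z)=\{v:\beta_vz<c_v\}.$$

**Definition 4.** Let $w$ be a positive integer and let $\theta>0$. System (3) is *$(w,\theta)$-spread* if, for every $W\subseteq U$ with $|W|\le w$,

$$\mu\{y:W\subseteq A(y)\}\le\theta^{|W|}\quad\text{and}\quad\mu\{z:W\subseteq A(z)\}\le\theta^{|W|}.$$

We assume this condition throughout the section. We will show that a small refutation produces a set of at most $w$ rows that meets $A(z)$ for most $z$. This is impossible when $\theta$ is small.

### 4.1. Narrow relations

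A relation $T\subseteq Y\times Z$ is *$r$-narrow for $Y$* if every $y$ has a set $C(y)\subseteq A(y)$ of at most $r$ rows that meets $A(z)$ whenever $(y,z)\in T$. Narrowness for $Z$ is defined symmetrically. Narrowness passes to subrelations. The union of an $r$-narrow and an $r'$-narrow relation for the same side is $(r+r')$-narrow for that side.

We say that $T$ can be made narrow *at cost $\omega$* if it becomes narrow after we delete a set of measure at most $\omega$ from each of $Y$ and $Z$, together with all pairs that involve a deleted point. Measures are never renormalized, so the costs of successive deletions add.

A *rectangle* is a set $Y'\times Z'$ with $Y'\subseteq Y$ and $Z'\subseteq Z$. A *triangle* is a set

$$\{(y,z)\in Y'\times Z':f(y)+g(z)<0\},$$

where $f$ and $g$ are arbitrary real functions. The intersection of a triangle and a rectangle is a triangle. The sections $T(y)=\{z:(y,z)\in T\}$ of a triangle are nested.

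For $W\subseteq U$, define the rectangle

$$B(W)=\{y:A(y)\cap W=\emptyset\}\times\{z:W\subseteq A(z)\}.$$

Call a rectangle $Y'\times Z'$ *$(W,r,\omega)$-simple* if $\mu(Y')\le\omega$, or if some $C\subseteq U\setminus W$ with $|C|\le r$ satisfies

$$\mu\{z\in Z':A(z)\cap C=\emptyset\}\le\omega .$$

**Lemma 6.** *Let $|W|=w-j$, where $0\le j\le w$, and let $T\subseteq B(W)$ be a triangle. Let $r\ge1$, $\omega_0\ge\theta^w$ and $\omega_1,\dots,\omega_j\ge0$. Suppose that, for $1\le i\le j$ and every $W'\supseteq W$ of size $w-i$, every nonempty rectangle in $T\cap B(W')$ is $(W',r,\omega_i)$-simple. Then $T$ can be made $j$-narrow for $Z$ at cost $\sum_{i=0}^jr^{j-i}\omega_i$.*

**Proof.** We use induction on $j$. If $j=0$, delete all $z$ with $W\subseteq A(z)$. This costs at most $\theta^w$ and empties $T$.

Let $j\ge1$. List the points $y$ with nonempty sections so that $T(y_1)\supseteq T(y_2)\supseteq\cdots$. If their total measure is at most $\omega_j$, delete them all. Otherwise let $\ell$ be the first index with $\mu\{y_1,\dots,y_\ell\}>\omega_j$.

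The rectangle $\{y_1,\dots,y_\ell\}\times T(y_\ell)$ lies in $T$, so it is $(W,r,\omega_j)$-simple. The first alternative fails, and the second supplies a set $C$. Delete $y_1,\dots,y_{\ell-1}$, and delete all $z\in T(y_\ell)$ with $A(z)\cap C=\emptyset$. This costs at most $\omega_j$. Every remaining pair $(y,z)$ of $T$ has $z\in T(y_\ell)$, so $A(z)$ meets $C$.

For each $v\in C$, put $T_v=T\cap B(W\cup\{v\})$. Since $v\notin W$, the induction hypothesis applies to $T_v$ with $j-1$ in place of $j$. Carry out the resulting deletions, and let $C_v(z)$ be the sets witnessing that $T_v$ is now $(j-1)$-narrow for $Z$. The total cost is at most

$$\omega_j+r\sum_{i=0}^{j-1}r^{j-1-i}\omega_i=\sum_{i=0}^jr^{j-i}\omega_i .$$

Consider a point $z$ that occurs in a remaining pair, and fix $v\in A(z)\cap C$. For each remaining $(y,z)\in T$, either $v\in A(y)$ or $(y,z)\in T_v$. Hence $\{v\}\cup C_v(z)$ meets $A(y)$. This is a subset of $A(z)$ with at most $j$ rows. □

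**Lemma 7.** *A triangle that is $r$-narrow for one side, with $r\ge1$, can be made $w$-narrow for the other side at cost $(r\theta)^w$.*

**Proof.** By symmetry, assume that $T$ is $r$-narrow for $Y$. Take a nonempty rectangle $Y'\times Z'\subseteq T\cap B(W')$ and any $y\in Y'$. The set $C(y)$ meets $A(z)$ for all $z\in Z'$. It is disjoint from $W'$, because $C(y)\subseteq A(y)$. So the rectangle is $(W',r,0)$-simple. Apply Lemma 6 with $W=\emptyset$, $\omega_0=\theta^w$ and $\omega_1=\dots=\omega_w=0$. □

### 4.2. Dividing the right-hand sides

Fix a branching tree that refutes $Q$. Write the inequality on each tree edge $e$ as

$$\alpha_ey+\beta_ez\ge c_e,$$

with integral data. For a tree node $u$, let $\operatorname{path}(u)$ be the set of edges from the root to $u$, and let $s_u$ be the number of nodes in the subtree rooted at $u$.

If $u$ is internal, name its children $u'$ and $u''$ so that $s_{u'}\le s_{u''}$. The corresponding edges $e'$ and $e''$ satisfy

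$$\alpha_{e''}=-\alpha_{e'},\qquad\beta_{e''}=-\beta_{e'},\qquad c_{e'}+c_{e''}=1.\tag{4}$$

If $u$ is a leaf, the rows and the inequalities on its path have no common solution in $\operatorname{conv}Y\times\operatorname{conv}Z$. By Helly's theorem, this is already true of a set $I_u\subseteq U\cup\operatorname{path}(u)$ with $|I_u|\le N$. Farkas' lemma gives multipliers $\lambda_i\ge0$, $i\in I_u$, such that

$$G_u+H_u<\sum_{i\in I_u}\lambda_ic_i,\tag{5}$$

where

$$G_u=\max_{y\in Y}\sum_{i\in I_u}\lambda_i\alpha_iy,\qquad H_u=\max_{z\in Z}\sum_{i\in I_u}\lambda_i\beta_iz .$$

Fix such multipliers at every leaf.

Each side is now assigned a *share* of every inequality. For a row $v$, the share of $y$ is fixed: $a_v(y)=0$ if $v\in A(y)$, and $a_v(y)=c_v$ otherwise. Thus $a_v(y)\le\alpha_vy$. For the tree edges, the shares form an integer vector $a=(a_e)_{e\in\operatorname{path}(u)}$. We define when $a$ is *admissible for $y$ at $u$*, working upward from the leaves.

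- If $u$ is a leaf, then $a$ is admissible if $\sum_{i\in I_u}\lambda_ia_i\le G_u$, where $a_v=a_v(y)$ for rows.
- If $u$ is internal, consider the integers $\tau\in\{\alpha_{e'}\hat y:\hat y\in Y\}$ for which $(a,\tau)$ is admissible for $y$ at $u'$. Then $a$ is admissible if there is such an integer and, for the largest one $\tau^*$, the vector $(a,-\tau^*)$ is admissible for $y$ at $u''$.

Shares $b_v(z)$ and admissible vectors $b$ for $z$ are defined in the same way, using $Z$, $\beta$ and $H_u$.

**Lemma 8.** *If $a_e\le\alpha_ey$ for all $e\in\operatorname{path}(u)$, then $a$ is admissible for $y$ at $u$. The analogous statement holds for $z$. In particular, the empty vector is admissible at the root for every point of $Y$ and of $Z$.*

**Proof.** At a leaf, $\sum_i\lambda_ia_i\le\sum_i\lambda_i\alpha_iy\le G_u$. At an internal node, induction shows that $(a,\alpha_{e'}y)$ is admissible at $u'$. Hence $\tau^*$ exists and $\tau^*\ge\alpha_{e'}y$. By (4), $-\tau^*\le\alpha_{e''}y$, so induction also applies to $(a,-\tau^*)$ at $u''$. □

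### 4.3. Size of a refutation

Suppose that every $y\in Y'$ has been given a vector $a(y)$, and every $z\in Z'$ a vector $b(z)$. The *deficit relation* of a row or path edge $i$ is

$$F_i=\{(y,z)\in Y'\times Z':a_i(y)+b_i(z)<c_i\}.$$

For a row $v$, every pair in $F_v$ has $v\in A(y)\cap A(z)$. So $F_v$ is 1-narrow for both sides. Put

$$\eta=(2w\theta)^w,\qquad d_u=1+\lfloor\log_2s_u\rfloor,\qquad\omega(u,j)=2N\eta\,s_u\,(wd_u)^j .$$

**Lemma 9.** *Let $u$ be a tree node, let $|W|=w-j$ with $0\le j\le w$, and let $Y'\times Z'\subseteq B(W)$. Suppose that all points of $Y'$ and $Z'$ have been given admissible vectors at $u$, and that $F_e$ is $w$-narrow for $Z$ for every $e\in\operatorname{path}(u)$. Then $Y'\times Z'$ can be made $w$-narrow for $Y$ at cost $\omega(u,j)$.*

**Proof.** We use induction on $s_u$, for all $W$, all rectangles and all admissible vectors at once.

*Case 1: $u$ is a leaf.* Order $I_u$, and let $I^\ell$ consist of its first $\ell$ members. Define the triangles

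$$T_\ell=\Big\{(y,z)\in Y'\times Z':\sum_{i\in I^\ell}\lambda_i\big(a_i(y)+b_i(z)-c_i\big)<0\Big\}.$$

Then $T_0=\emptyset$, and $T_\ell\subseteq T_{\ell-1}\cup F_i$, where $i$ is the $\ell$th member of $I_u$. By admissibility and (5), the last triangle is all of $Y'\times Z'$.

Once $T_{\ell-1}$ has been made $w$-narrow for $Z$, the remaining part of $T_\ell$ is $2w$-narrow for $Z$. Apply Lemma 7 twice, making it $w$-narrow first for $Y$ and then for $Z$. This costs at most $2\eta$. After at most $N$ such steps, the remaining part of $Y'\times Z'$ is $w$-narrow for both sides. The total cost is at most $2N\eta\le\omega(u,j)$.

*Case 2: $u$ is internal.* Let $\tau(y)$ and $\tau(z)$ be the largest integers in the definition of admissibility of $a(y)$ and $b(z)$. By (4) and integrality,

$$T:=\{(y,z)\in Y'\times Z':\tau(y)+\tau(z)\ge c_{e'}\}=\{(y,z)\in Y'\times Z':-\tau(y)-\tau(z)<c_{e''}\}.\tag{6}$$

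In particular, $T$ is a triangle contained in $B(W)$.

We verify the hypothesis of Lemma 6 for $T$. Let $W'\supseteq W$ have size $w-i$, and let $Y''\times Z''\subseteq T\cap B(W')$ be nonempty. The vectors $(a(y),\tau(y))$ and $(b(z),\tau(z))$ are admissible at $u'$. On $Y''\times Z''$, the deficit relation of $e'$ is empty, and those of the earlier edges are $w$-narrow for $Z$. By induction, this rectangle could be made $w$-narrow for $Y$ at cost $\omega(u',i)$.

If those deletions would remove all of $Y''$, then $\mu(Y'')\le\omega(u',i)$. Otherwise a surviving $y$ supplies a set $C(y)$ of at most $w$ rows, disjoint from $W'$, that meets $A(z)$ for every surviving $z\in Z''$. In both cases the rectangle is $(W',w,\omega(u',i))$-simple. We use only this conclusion and do not carry out those deletions.

Since $\omega(u',0)\ge\theta^w$, Lemma 6 makes $T$ $w$-narrow for $Z$. As $s_{u'}\le s_u/2$, we have $d_{u'}\le d_u-1$. The cost is therefore at most

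$$\sum_{i=0}^jw^{j-i}\omega(u',i)\le2N\eta\,s_{u'}w^j\sum_{i=0}^j(d_u-1)^i\le2N\eta\,s_{u'}(wd_u)^j.\tag{7}$$

On the remaining rectangle, the vectors $(a(y),-\tau(y))$ and $(b(z),-\tau(z))$ are admissible at $u''$. By (6), the deficit relation of $e''$ is the remaining part of $T$, which is now $w$-narrow for $Z$. The induction hypothesis at $u''$ makes the rectangle $w$-narrow for $Y$ at a further cost of at most $2N\eta\,s_{u''}(wd_u)^j$. Adding (7) gives at most $\omega(u,j)$. □

**Theorem 1.** *If system (3) is $(w,\theta)$-spread and a branching tree with $s$ nodes refutes $Q$, then*

$$4Ns\,\big(2w^2\theta\log_2(2s)\big)^w\ge1 .$$

**Proof.** Suppose not. Then $w\theta<1/2$, and $\omega(u,w)<1/2$ at the root $u$. By Lemma 8, we may apply Lemma 9 at the root with $W=\emptyset$ and the rectangle $Y\times Z$.

Some point $y$ survives, and the surviving points $z$ have measure greater than $1/2$. For all of them, $A(z)$ meets the same set $C(y)$ of at most $w$ rows. By the spread condition, such points have measure at most $w\theta<1/2$. This is a contradiction. □

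## 5. Branch-and-cut on random instances

Let $M=G(n,q)$ and put $\Lambda=(\ln n)/q$. "With high probability" means with probability tending to one as $n\to\infty$. All estimates below are for sufficiently large $n$.

We use two Chernoff bounds for a sum $S$ of independent variables with values in $[0,1]$. First, $\Pr[S\le\mathbb ES/2]\le e^{-\mathbb ES/8}$. Second, $\Pr[S\ge(1+\rho)B]\le e^{-\rho^2B/3}$ whenever $B\ge\mathbb ES$ and $0<\rho\le1$.

### 5.1. Cores and the optimal value

The next two lemmas are routine facts about random graphs.

**Lemma 10.** *Let $K$ be a fixed set of $h\ge2$ nodes, where $qh\ge48\ln h$. With probability at least $1-2h^{-2}$, the subgraph induced by $K$ stays nonempty and connected whenever fewer than $qh/4$ of its nodes are removed.*

**Proof.** Let $S\subseteq K$ have size $j$, where $1\le j\le h/2$. The number of edges between $S$ and $K\setminus S$ has mean at least $qjh/2$. It is below $qjh/4$ with probability at most $e^{-qjh/16}\le h^{-3j}$. The sum of these probabilities over all $S$ is at most $2h^{-2}$.

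If none of these events occurs, every such $S$ has at least $qh/4$ neighbours in $K\setminus S$, since each neighbour accounts for at most $j$ edges. A disconnecting subset of $K$ contains all neighbours in $K$ of the smallest remaining component. It therefore has at least $qh/4$ nodes. □

**Lemma 11.** *Let $n^{-1/800}\le q\le0.9$. With high probability, $M$ is connected and not complete, every dominating set has more than $\Lambda/6$ nodes, and $\gamma\le3\Lambda$.*

**Proof.** Let $h=\lceil2\Lambda\rceil$, so that $qh\ge2\ln n\ge48\ln h$. By Lemma 10, the first $h$ nodes induce a connected graph with high probability. They fail to dominate $M$ with probability at most $n(1-q)^h\le1/n$.

Now let $k=\lfloor\Lambda/6\rfloor$. Since $q\le0.9$, we have $1-q\ge e^{-3q}$, and hence $(1-q)^k\ge n^{-1/2}$. The probability that some $k$ nodes dominate $M$ is at most $n^k\exp(-(n-k)n^{-1/2})$, which tends to zero. □

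### 5.2. Main result

**Theorem 2.** *Let $0<\varepsilon<1/2$, $\delta=\varepsilon/400$ and $n^{-\delta}\le q\le0.9$. With high probability, $M=G(n,q)$ has the following property. For every integer $k$ with*

$$\frac{\ln\Lambda}{\delta q}\le k<\gamma$$

*and every convex set $R\supseteq P_{\lceil\delta qk\rceil}$, every B&C proof of $x(V)>k$ over $R$ has size at least $n^{(1/2-\varepsilon)k}$.*

**Proof.** By Lemma 11, it suffices to treat all integers $k$ between $(\ln\Lambda)/(\delta q)$ and $3\Lambda$. Put $\sigma=\varepsilon/4=100\delta$, and set

$$t=\lceil\delta qk\rceil,\quad h=\lceil\sigma k\rceil,\quad m=\Big\lfloor\frac{k-h}2\Big\rfloor,\quad g=\Big\lfloor\frac n4\Big\rfloor,\quad w=\lfloor2(1-\sigma)\Lambda\rfloor .$$

These choices give

$$\sigma qk\ge100\ln\Lambda,\qquad t\le\frac{\sigma qk}{50},\qquad m\ge\frac{(1-2\sigma)k}2,\qquad w\ge2(1-2\sigma)\Lambda.\tag{8}$$

*Step 1: a core partition.* Let $K=\{1,\dots,h\}$. Since $h\le3\Lambda$, (8) gives $qh\ge48\ln h$ and $t\le qh/4$. By Lemma 10, the first condition of Definition 3 fails with probability at most $2h^{-2}$. The event in that lemma depends on $k$ only through $h$, and $h\ge100\ln\ln n$. Summing over $h$ shows that, with high probability, the condition holds for all $k$ at once.

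Each node outside $K$ independently has at least $qh/2\ge t$ neighbours in $K$ with probability at least $1-e^{-qh/8}\ge0.9$. Since $h=o(n)$, there are at least $n/2$ such nodes, except with probability $e^{-\Omega(n)}$. Let $V_1$ be the first $g$ of them, let $V_2$ be the next $g$, and let $U$ consist of all other nodes outside $K$. This is a $t$-core partition.

The partition depends only on edges that meet $K$. Conditionally on those edges, the edges between $U$ and $V_1\cup V_2$ are still independent and have probability $q$.

*Step 2: the spread condition.* Fix $W\subseteq U$ with $1\le|W|=j\le w$. For $i\in V_1$, put $\zeta_i=2^{-|\Gamma(i)\cap W|}$. These variables are independent, lie in $[0,1]$, and have mean $(1-q/2)^j\le e^{-qj/2}$. Also $e^{-qj/2}\ge n^{\sigma-1}$, by the choice of $w$.

The second Chernoff bound, with $\rho=\sigma q/2$ and $B=ge^{-qj/2}$, gives

$$\frac1g\sum_{i\in V_1}\zeta_i\le\Big(1+\frac{\sigma q}2\Big)e^{-qj/2}\le e^{-(1-\sigma)qj/2},\tag{9}$$

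except with probability at most $\exp(-\sigma^2n^{\sigma-2\delta}/60)$. There are at most $n^w\le\exp(2n^\delta\ln^2n)$ sets $W$, and $\sigma-2\delta>\delta$. So, with high probability, (9) and its analogue for $V_2$ hold for all $k$ and all $W$. We assume these events from now on. The rest of the proof is deterministic.

Let $Y$ and $Z$ be the sets of incidence vectors of the $m$-element subsets of $V_1$ and $V_2$, with uniform measures. Take (2) as the system of rows.

Suppose that $y$ is the incidence vector of $S$ and that $W\subseteq A(y)$. Then at most $tj$ edges join $S$ to $W$, so $\prod_{i\in S}\zeta_i\ge2^{-tj}$. By Maclaurin's inequality, the average of this product over all $m$-element sets $S$ is at most the $m$th power of the left side of (9). Markov's inequality and (8) now give

$$\mu\{y:W\subseteq A(y)\}\le\big(2^te^{-(1-\sigma)qm/2}\big)^j\le\theta^j,\qquad\text{where }\theta=e^{-(1-4\sigma)qk/4}.$$

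The same holds for $Z$. Thus the system is $(w,\theta)$-spread.

*Step 3: the size of a proof.* Consider a B&C proof over $R$ of size $s_0$. We may assume that $s_0\le n^{k/2}$. By Lemma 2(a), there is a branching tree of size $s\le4s_0$.

Substitute $x=1$ on $K$, $x=0$ on $U$, $x=y$ on $V_1$ and $x=z$ on $V_2$. Splits remain splits. By Lemma 5, each point of $Q$ gives a point $x\in P_t\subseteq R$ with $x(V)=h+2m\le k$. The resulting tree therefore refutes $Q$.

We have $N=2g+1\le n$ and $\log_2(2s)\le k\ln n\le3\Lambda^2$. Hence, by (8),

$$2w^2\log_2(2s)\le24\Lambda^4\le e^{\sigma qk/4}.$$

Theorem 1 gives

$$16n\,s_0\ge e^{(1-5\sigma)qkw/4}\ge n^{(1-5\sigma)(1-2\sigma)k/2}\ge n^{(1-7\sigma)k/2}.$$

Finally, $16n\le n^{\sigma k/2}$ by (8). Therefore $s_0\ge n^{(1-8\sigma)k/2}=n^{(1/2-\varepsilon)k}$. □

**Corollary 1.** *Let $0<\varepsilon<1/2$, $a=\varepsilon/8000$ and $n^{-a}\le q\le0.9$. With high probability, $\gamma=\Theta((\ln n)/q)$ and the following holds. For every convex set $R$ with $P_{\lfloor a\ln n\rfloor}\subseteq R\subseteq P_1$, the least size $s^*$ of a proof of optimality over $R$ satisfies*

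$$n^{(1/2-\varepsilon)\gamma}\le s^*\le n^{\gamma}.$$

**Proof.** Lemma 11 gives the order of $\gamma$, and Lemma 2(b) gives the upper bound. For the lower bound, use Theorem 2 with $\varepsilon/2$, so that $\delta=10a$, and with $k=\gamma-1\ge\Lambda/8$.

We have $\ln\Lambda\le a\ln n+\ln\ln n\le\delta(\ln n)/8\le\delta qk$, so $k$ is in the required range. Also $\delta qk\ge a\ln n$, so $R$ contains $P_{\lceil\delta qk\rceil}$. Since $\gamma\to\infty$, we have $(1/2-\varepsilon/2)(\gamma-1)\ge(1/2-\varepsilon)\gamma$. □

### 5.3. Consequences

*Stronger relaxations.* By Lemmas 3 and 4, the set $R$ in Corollary 1 may incorporate all lifted inequalities of Li and Aneja, all valid inequalities of pitch at most $a\ln n$, and Lasserre level $\lfloor(a\ln n)/3\rfloor-1$. At constant density, the restriction on the pitch is best possible up to a constant factor, since the single inequality $x(V)\ge\gamma$ has pitch $\gamma=O(\ln n)$.

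*The algorithms of Li and Aneja.* Their pruning rule applies when the nodes fixed to zero contain a DSN. Their fixing rule applies when those nodes, together with one more, form a DSN. Both rules are implied by $P_1$. Corollary 1 therefore covers both of their algorithms, for any branching rule and any starting incumbent.

*Truncated runs.* Let $q$ be constant, and let $R$ contain $P_3$ and all feasible placements. By Theorem 2, with high probability a proof of polynomial size certifies a lower bound of only $O(\ln\ln n)$, while the optimum is $\Theta(\ln n)$.

*Other instance generators.* Adding edges to $M$ can only enlarge $P_t$ and decrease $\gamma$. The conclusion of Theorem 2 thus holds simultaneously for every non-complete graph on $V$ that contains $M$. The extra edges may include a prescribed spanning tree, or may be chosen after inspecting $M$.

*Related problems.* The substitution $x\mapsto\mathbf 1-x$ transfers the results to Fujie's (2004) vertex formulation of the maximum leaf spanning tree problem. Every closed neighbourhood contains a DSN, so the usual relaxation of the minimum dominating set problem contains $P_1$. Theorem 2 therefore applies to that problem too.

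*Edge variables.* Suppose that binary edge variables are added to describe a tree on the regenerator nodes, as in the basic model of Simonetti et al. (2011). Allow any inequalities valid for the convex hull of the subtrees of $M$, and allow splits in all variables. The lower bound is unchanged. Indeed, in Step 3 fix a spanning tree of $K$, attach each $i\in V_1\cup V_2$ to a fixed neighbour in $K$ by an edge of value $x_i$, and set the other edge variables to zero. This integral affine substitution preserves splits and maps $Q$ into the enlarged relaxation.

## 6. Summary and conclusions

We determined the size of the shortest B&C proof of optimality for the set covering formulation of dense random RLP instances, up to a factor arbitrarily close to two in the exponent. Arbitrary split disjunctions, arbitrary split cuts and all facets of small pitch together can reduce the enumeration bound to no less than roughly its square root. The proof rests on Theorem 1, which applies to any covering system with the spread property.

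The results are asymptotic and give no numerical bound for 500-node instances. They do not cover models with integer variables that assign each unequipped node to a regenerator, such as the arborescence models, when splits involve those variables. Nor do they cover very sparse graphs or, at constant density, values of $k$ of smaller order than $\ln\ln n$. Whether the exponent $1/2$ can be raised to $1$ remains open. Our argument stops at $1/2$ because each of its two sides holds half of the regenerators.
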